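# Covariance-Insured Screening without Eigenvalue Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-insured screening (He et al., 2018) looks for predictors that matter jointly but not marginally. Its consistency theorem requires small disconnected blocks, sparse eigenvalues bounded away from zero, and bounded coefficients that exceed the noise level by a power of the sample size. We give a polynomial-time procedure that needs none of these requirements. It replaces the blocks by overlapping neighborhoods built from canonical correlations. The guarantee covers the setting of He et al. and also Gaussian designs with an unknown block, banded or lattice covariance pattern and an arbitrary condition number. In ultrahigh dimensions, the procedure recovers the active set exactly once every semi-partial signal exceeds $\sigma\sqrt{2\log p/n}$ by a fixed factor. No procedure can lower this constant over these designs. For unknown covariance graphs of bounded degree, a second procedure works with a sample size of order $s\log p$ in polynomial time when the sparsity $s$ is $O(\log p)$.

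## 1 Introduction

Genomic studies measure far more predictors than subjects, and nearby predictors are often close to linearly dependent. Marginal screening (Fan and Lv, 2008) is fast, but it misses variables whose effects cancel. This has led to multivariate methods, including forward regression (Wang, 2009), tilting (Cho and Fryzlewicz, 2012), graphlet screening (Jin et al., 2014) and the covariance-insured screening (CIS) of He et al. (2018).

Cancellation is most severe under near collinearity, which the consistency theorem for CIS excludes through an eigenvalue condition. Efficient methods with better signal requirements exclude it too. Concave penalization reaches the order $\sigma\sqrt{\log p/n}$ under sparse eigenvalue bounds (Zhang, 2010). The sharper results of Ndaoud and Tsybakov (2020) and Roy et al. (2023) concern independent predictors. Exhaustive search tolerates collinearity (Wainwright, 2009), but examines about $p^s$ models.

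This paper shows that local dependence, however strong, does not obstruct efficient selection at the optimal signal level. There are three results.

- Theorem 1 is a finite-sample guarantee for fixed designs with no eigenvalue condition, no partition into blocks and no upper bound on the coefficients. Under the assumptions of He et al., it gives their consistency conclusion for polynomially weaker signals.
- Theorem 2 verifies the conditions for Gaussian designs whose unknown covariance graph has polynomial growth. The resulting constant is sharp by Proposition 1.
- Theorem 3 treats all covariance graphs of bounded degree, with a smaller sample size and a cost exponential in the size of a connected cluster.

Section 2 reviews earlier work and Section 3 describes the procedure. Section 4 states the results and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Related Works

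### 2.1 Notation and Model

Let $y=X\beta+\epsilon$, where $X$ is $n\times p$ with nonzero columns $x_1,\dots,x_p$. The active set is $\mathcal M_0=\{j:\beta_j\ne0\}$. We assume $1\le|\mathcal M_0|\le s$ for a known integer $s\le p$. Norms are Euclidean or spectral, and running times count arithmetic operations.

For $A\subset\{1,\dots,p\}$, let $\mathcal V_A$ be the span of $\{x_j:j\in A\}$ and $\Pi_A$ the orthogonal projection onto it. For $j\in T$, put
$$\omega_{j,T}=\|(I-\Pi_{T\setminus\{j\}})x_j\|,\qquad r_{j,T}=(I-\Pi_{T\setminus\{j\}})x_j/\omega_{j,T},$$
with $r_{j,T}=0$ if $\omega_{j,T}=0$. Thus $r_{j,T}^\top y/\|y\|$ is the sample semi-partial correlation of $x_j$ with $y$ within $T$.

### 2.2 Covariance-Insured Screening

He et al. (2018) scale the columns to length $\sqrt n$ and threshold the sample correlations at $\delta_n=O(\sqrt{\log p/n})$. They then threshold semi-partial correlations within the resulting connected blocks. Their assumptions are as follows.

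- **(A1)** $|\mathcal M_0|=O(n^a)$, with $0\le a<1/2$.
- **(A2)** $\log p=n^c$, with $0\le c<1-2b$ and $a<b<1/2$.
- **(A3)** Every block has at most $q_n=O(n^d)$ variables, with $0\le d<b-a$.
- **(A4)** Principal submatrices of $X^\top X/n$ of order up to $n^{\max(a,d)}$ have eigenvalues in a fixed interval $[\tau_{\min},\tau_{\max}]\subset(0,\infty)$. As in their proof, this is understood to include the blocks.
- **(A5)** The active $|\beta_j|$ are bounded, and $n^\kappa\min_{j\in\mathcal M_0}|\beta_j|\to\infty$ for some $0\le\kappa<b-a-d$.
- **(A6)** The entries of $X$ are bounded.
- **(A7)** The errors are i.i.d. and centered, with $E|\epsilon_i|^m\le m!K_\epsilon^{m-2}/2$ for $m\ge2$.

Their Theorem 1 gives exact recovery with probability $1-O(\exp(-n^{1-2b}))$.

### 2.3 Methods for Collinear Designs

The closest antecedent is Bühlmann et al. (2013), from whom we take the idea of merging sets with a large canonical correlation. They construct a partition and select whole clusters by the group Lasso. For a connected band of appreciable correlations, that partition has a single part. Our neighborhoods overlap and stay small in this case, and our procedure selects individual variables.

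Efficient regression without a condition number is known for several other classes:

- walk-summable models (Kelner et al., 2020);
- a known *precision* graph of small treewidth (Kelner et al., 2021);
- a few latent factors or outlying eigenvalues (Kelner et al., 2024);
- randomly drawn supports (Chandrasekaran et al., 2025), with a mild residual dependence on conditioning.

For a *covariance* matrix with $D$ nonzero entries per row, Kelner et al. (2021) give an algorithm with running time about $D^s\,\mathrm{poly}(p)$, based on site percolation on the covariance graph. Our procedures are not given that graph, and the first is polynomial in $s$. Some structural restriction is to be expected, given the conditional hardness results of Gao and Aragam (2025) and Lin et al. (2026).

Our comparison of true and spurious scores follows the coherence analysis of matching pursuit (Tropp, 2004; Eldar et al., 2010). Section 4.4 borrows the search over connected sets from Jin et al. (2014), and uses local search on an $\ell_0$ criterion as in Hazimeh and Mazumder (2020). We know of no earlier polynomial-time guarantee of exact recovery at the optimal signal level that allows an unknown banded or lattice covariance, arbitrary conditioning and arbitrary supports.

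## 3 Proposed Method

### 3.1 Preamble

Without (A4), pairwise correlations do not reveal which variables belong together. Let $Z_1,Z_2,Z_3$ be independent standard normal variables, let $h=1/n$, and set
$$X_1=Z_1,\qquad X_2=Z_1+hZ_2,\qquad X_3=Z_2+hZ_3,$$
$$Y=h^{-2}(X_1-X_2)+h^{-1}X_3+\epsilon=Z_3+\epsilon.$$
Each signal $|\beta_j|\,\mathrm{sd}(X_j\mid X_{-j})$ tends to 1. However, thresholding the correlations separates $\{3\}$ from $\{1,2\}$. Within those blocks, the three semi-partial correlations are $0$, $0$ and $O(h)$. The missing connection is visible between spans, since $X_3$ is almost a linear combination of $X_1$ and $X_2$.

**Definition 1.** *Fix $\delta\in(0,1)$. Sets $A$ and $B$ are linked if their largest sample canonical correlation $\hat\varrho(A,B)=\|\Pi_A\Pi_B\|$ exceeds $\delta$. Otherwise they are separated.*

Separated sets are disjoint, and subsets of separated sets are separated.

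### 3.2 Thresholding Canonical Correlations

Merging all linked sets could absorb every predictor. We therefore attach a weight to each set and limit the weight.

**Definition 2.** *Let $L=8s^2$. The neighborhood $N(v,m)$, with center $v$ and weight $1\le m\le L$, is given by $N(v,1)=\{v\}$ and*
$$N(v,m)=N(v,m-1)\cup\bigcup\big\{N(w,l):\ w\le p,\ 1\le l\le m/2,\ N(w,l)\text{ is linked to }N(v,m-l)\big\}.$$

Neighborhoods increase with their weight. For $l\le m$ and $m+l\le L$, the definition gives
$$N(v,m)\text{ linked to }N(w,l)\quad\Longrightarrow\quad N(v,m)\cup N(w,l)\subset N(v,m+l).\tag{1}$$

Let $q$ bound the size of every neighborhood. Let $\Gamma$ bound the number of distinct neighborhoods containing any one variable. Both can be computed from $X$.

### 3.3 Neighborhood Covariance-Insured Screening

The procedure, called NCIS, maintains a list of pairs $(v_i,m_i)$. Pair $i$ has a *core* $C_i=N(v_i,m_i)$ and a *halo* $H_i=N(v_i,m_i+s)$. Write $M=\bigcup_iC_i$. Ties are broken by a fixed ordering.

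**Step 1.** Compute the neighborhoods, and start with an empty list.

**Step 2.** Perform the following round $s$ times.

(a) Put $e=(I-\Pi_M)y$. Candidates of type I are the sets $N(v_i,m_i+l)$ with $1\le l\le s$; such a candidate is attached to pair $i$. Candidates of type II are the sets $N(v,l)$ with $l\le s$ that are separated from every core. Discard candidates contained in $M$, and skip the round if none remain.

(b) Choose two winners, one maximizing each of the scores
$$\|\Pi_Te\|\qquad\text{and}\qquad\max_{j\in T\setminus M}|r_{j,T}^\top e|.$$
For each winner of type I, increase its $m_i$ by $2s$. For each winner of type II with center $v$, append $(v,2s)$.

(c) While two halos $H_i,H_k$ are linked, with $m_i\ge m_k$, replace their pairs by $(v_i,m_i+m_k+2s)$.

**Step 3.** Decompose the least squares fit as $\Pi_My=\sum_i z_i$, with $z_i\in\mathcal V_{C_i}$. For a threshold $\lambda$, report
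$$\widehat{\mathcal M}=\bigcup_i\{j\in C_i:|r_{j,C_i}^\top z_i|>\lambda\}.$$

The first score finds large joint effects, which would otherwise mask weak ones. The second finds weak individual effects. A winner need not contain an active variable, but we show that the enlargements in (b) and (c) capture one in every round until none is missing.

**Lemma 1.** *After each round there are at most $2s$ pairs, every $m_i$ is at least $2s$, and the halos are pairwise separated. No weight above $L$ is used. The procedure takes $O(np^2s^4q^3)$ operations.*

## 4 Asymptotic Property for NCIS

### 4.1 Conditions and Assumptions

First let $X$ be fixed. Put $\omega_j=\min_T\omega_{j,T}$, with the minimum over neighborhoods containing $j$, and define
$$\theta_j=\frac{|\beta_j|\omega_j}{\sqrt n},\qquad\theta_{\min}=\min_{j\in\mathcal M_0}\theta_j,\qquad K=\max_{j\in\mathcal M_0}\frac{\|x_j\|}{\omega_j}.$$
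Here $\theta_j$ is the local semi-partial signal, and $K^2$ is the largest local variance inflation factor of an active variable.

- **(B1)** For some $\sigma>0$ and $\gamma\ge0$, every unit vector $u$ in the span of a neighborhood satisfies
$$P\{|u^\top\epsilon|>\psi(x)\}\le2e^{-x}\quad(x>0),\qquad\psi(x)=\sigma\sqrt{2x}+\gamma x.$$

For a confidence parameter $t\ge1$, set
$$\nu=\psi(\log(p\Gamma)+t),\qquad\nu_1=\psi(\log(s\Gamma)+t),\qquad\xi=2\psi(\log(p\Gamma)+t+2q).$$

- **(B2)** $\zeta:=s\delta\min\{K,\xi/\nu\}\le1/100$.
- **(B3)** $\sqrt n\,\theta_{\min}\ge(1+30\zeta)(\nu+\nu_1)$.

Condition (B1) allows sub-exponential errors, and it holds with $\gamma=0$ for Gaussian errors. The minimum in (B2) is what removes the eigenvalue condition. When $\gamma=0$,
$$\zeta\le2s\delta\sqrt{1+2q/\log p},\tag{2}$$
however large $K$ is. Inactive variables may even be exactly collinear.

### 4.2 Main Theorem

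**Theorem 1 (screening consistency).** *Assume (B1)–(B3). With probability at least $1-8e^{-t}$, Step 2 produces a set $M\supset\mathcal M_0$ with $|M|\le2sq$, and*
$$\widehat{\mathcal M}=\mathcal M_0$$
*simultaneously for all $\lambda$ in the nonempty interval*
$$(1+5\zeta)\nu\le\lambda<\sqrt n\,\theta_{\min}-\nu_1-5\zeta\nu.\tag{3}$$

The setting of He et al. is a special case.

**Corollary 1.** *Assume (A1)–(A4), (A6) and (A7), with fixed error variance $\sigma^2>0$. Run NCIS with $s=O(n^a)$, $\delta=q_n\delta_n/\tau_{\min}$ and $\lambda$ as in (3).*

*(i) Take $t=n^{1-2b}$. There is a constant $C$ such that $\min_{j\in\mathcal M_0}|\beta_j|\ge Cn^{-b}$ implies $P(\widehat{\mathcal M}=\mathcal M_0)\ge1-8\exp(-n^{1-2b})$ for large $n$.*

*(ii) Take $t=\sqrt{\log p}$. If $c>0$ and $\theta_{\min}\ge(1+\eta)\sigma\sqrt{2\log p/n}$ for a fixed $\eta>0$, then $P(\widehat{\mathcal M}=\mathcal M_0)\to1$.*

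Part (i) retains the error probability of He et al. It lowers their signal requirement by more than a factor $n^{a+d}$ and allows unbounded coefficients.

### 4.3 Gaussian Designs and Selection of Tuning Parameters

Now let the rows of $X$ be independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ has positive diagonal and may be singular. Write $\varrho(A,B)$ for the largest population canonical correlation.

Let $G$ be a graph on the predictors such that $\varrho(A,B)\le n^{-1/2}$ whenever $A$ and $B$ are at distance at least 2 in $G$. The graph of nonzero entries of $\Sigma$ always qualifies. Let $B_j$ be the ball of radius $27s^{3.17}$ about $j$, and suppose $|B_j|\le Q\le p$ for all $j$. Define
$$\theta_j^0=|\beta_j|\,\mathrm{sd}(X_j\mid X_{B_j\setminus\{j\}}).$$
This is at least $|\beta_j|\,\mathrm{sd}(X_j\mid X_{-j})$, which is $\mathrm{sd}(Y)$ times the absolute semi-partial correlation used by He et al.

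Choose
$$\delta=18\sqrt{\frac{Q+\log p}{n}},\qquad\Gamma=8s^2Q,\qquad\lambda=(1+\eta/2)\,\hat\sigma\sqrt{2\log(p\Gamma)},$$
where $\hat\sigma^2=\|(I-\Pi_M)y\|^2/n$ is computed after Step 2. These choices do not use $G$, $\Sigma$ or $\sigma$.

**Theorem 2.** *Let $n,p\to\infty$ and fix $\eta>0$. Suppose that $\epsilon$ is independent of $X$ and $\|\epsilon\|^2/(n\sigma^2)\to1$ in probability. If*
$$s^2(Q+\log p)^2=o(n\log p)\tag{4}$$
*and*
$$\min_{j\in\mathcal M_0}\theta_j^0\ge(1+\eta)\,\sigma\,\frac{\sqrt{2\log(p\Gamma)}+\sqrt{2\log(s\Gamma)}}{\sqrt n},\tag{5}$$
*then $P(\widehat{\mathcal M}=\mathcal M_0)\to1$.*

The right side of (5) is always $O(\sigma\sqrt{\log p/n})$. When $\log n=o(\log p)$, as in (A2) with $c>0$, it equals
$$(1+\eta+o(1))\,\sigma\sqrt{2\log p/n}.$$
For i.i.d. errors from a fixed law, a finite second moment suffices. The theorem includes the following designs, under any unknown ordering of the predictors.

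- **Arbitrary independent blocks of size $n^d$.** Here $Q=n^d$. With $s=n^a$ and $\log p=n^c$, condition (4) reads $a+\max(c,d)<(1+c)/2$. This contains the range $a+d<(1-c)/2$ of (A1)–(A3), and (A4) is not needed.
- **Arbitrary covariance of bandwidth $w\ge1$.** One may take $Q\le55ws^{3.17}$. For range $w$ on a $k$-dimensional lattice, one may take $Q\le(55ws^{3.17})^k$. The graph can be connected, and $\Sigma^{-1}$ can be dense or fail to exist.
- **A single AR(1) sequence with fixed correlation $\rho$.** This is the design in Model C of He et al., which violates (A3). A band graph with $w=O(\log n)$ qualifies. Indeed, sets more than $w$ apart have cross-covariance norm at most $2|\rho|^{w+1}/(1-|\rho|)$, while $\lambda_{\min}(\Sigma)\ge(1-|\rho|)/(1+|\rho|)$.

The ultrahigh-dimensional constant cannot be improved, either for independent predictors or for nearly duplicated ones.

**Proposition 1.** *Let $n,p\to\infty$ with $p$ even, and let the errors be i.i.d. $N(0,\sigma^2)$, independent of $X$. Let $\Sigma$ be the identity, or consist of $2\times2$ correlation blocks with correlation $\rho_n<1$ tending to 1. Fix $\eta\in(0,1)$. For every selection procedure, even one knowing $\Sigma$ and $\sigma$, there are vectors $\beta$ with one or two nonzero entries, each with $\theta_j^0=(1-\eta)\sigma\sqrt{2\log p/n}$, for which the probability of exact recovery tends to 0.*

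### 4.4 Covariance Graphs of Bounded Degree

Balls in a sparse graph can grow exponentially, and (4) is at least quadratic in $s$. A second procedure avoids both restrictions at a higher computational cost.

Keep the Gaussian design. Suppose that the graph of nonzero off-diagonal entries of $\Sigma$ has degree at most $D$ and components of size at most $q_*$, where $1\le D\le q_*\le p$. Put
$$m=\min(9s,q_*),\qquad\Delta_k=14\sqrt{\{\log p+k\log(eD)\}/n}.$$

**Step 1.** Build a family $\mathcal G$, starting from the singletons. Add $A\cup B$ whenever $A,B\in\mathcal G$ are disjoint, $k=|A|+|B|\le m$ and $\hat\varrho(A,B)>2\Delta_k$.

**Step 2.** Let $F_\lambda(M)=\|(I-\Pi_M)y\|^2+\lambda|M|$ and $\lambda_0=24\sigma^2\log p$. Start with $M=\varnothing$ and the smallest $\lambda\in\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}$ with $\lambda\ge\|y\|^2$.

**Step 3.** As long as possible, replace $M$ by a set $(M\setminus T)\cup T'$, with $T'\subset T\in\mathcal G$, that lowers $F_\lambda$ by at least $\lambda/(36s)$. Then report $M$ if $\lambda=\lambda_0$. Otherwise halve $\lambda$ and repeat this step.

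**Theorem 3.** *Let $p\ge3$, and let the errors be i.i.d. $N(0,\sigma^2)$, independent of $X$. For a sufficiently large absolute constant $C$, suppose*
$$n\ge C\big[\{s+m\min(m,D)\}\log p+m^2\log(eD)\big].\tag{6}$$
*Suppose also that*
$$\mathrm{Var}\Big(\sum_j\beta_jX_j\,\Big|\,X_M\Big)\ge160\,|\mathcal M_0\setminus M|\,\frac{\sigma^2\log p}{n}\quad\text{whenever }|M|\le8s.\tag{7}$$
*With probability $1-O(1/p)$, the procedure reports $\mathcal M_0$ in time*
$$\mathrm{poly}(n,p)\,\min\{(eD)^m,2^{q_*}\}^{O(1)}\log(2+\|y\|^2/\sigma^2).$$

Condition (6) becomes $n\gtrsim s\log p$, and the running time is polynomial, in two cases:

- $D$ is bounded and $s=O(\log p)$;
- $q_*=O(\min\{\sqrt s,\log p\})$, which allows $s$ of order $n/\log p$.

These are the requirements of exhaustive search (Wainwright, 2009; Gao and Aragam, 2025), except that $s\log p$ replaces $s\log(p/s)$ and (7) compares models of size up to $8s$.

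## 5 Discussion

For locally dependent predictors, collinearity affects the required signal only through the semi-partial scale. No further condition number enters the sample size or the number of arithmetic operations, and the dependence graph need not be known.

The results concern new procedures. The example in Section 3.1 shows why the original CIS has to be changed once (A4) is dropped. The signal constant is sharp over the class of designs considered, although a particular design may admit a lower threshold. We do not claim that (4) or the exponent $3.17$ is optimal. We leave open whether all bounded-degree graphs can be handled in time polynomial in both $s$ and $p$. No numerical study is reported.

## Appendix

### Proof of Lemma 1

There are at most $2s$ winners. Hence at most $2s$ pairs are appended and at most $2s$ mergers occur. A winner raises $\sum_i(m_i+s)$ by at most $3s$, and a merger raises it by $s$. This sum therefore never exceeds $8s^2$. The claims about $m_i$ and the halos follow from (b) and (c).

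There are $pL$ neighborhoods. Testing a link requires orthogonalization and a check of positive semidefiniteness, which take $O(nq^2+q^3)$ operations. All $(pL)^2$ tests, the unions, the scores and the final fit stay within the stated bound. ∎

### Proof of Theorem 1

Since $K\ge1$ and $\xi\ge\nu$, we have $s\delta\le\zeta\le1/100$.

**Step 1: projections and noise.**

**Lemma 2.** *Let $C_1,\dots,C_k$ be pairwise separated, with $k\le2s$ and union $M$. For each $u\in\mathbb R^n$ there is a unique decomposition $\Pi_Mu=\sum_iz_i(u)$ with $z_i(u)\in\mathcal V_{C_i}$. It satisfies*
$$\sum_i\|z_i(u)\|\le\frac{\sum_i\|\Pi_{C_i}u\|}{1-2s\delta},\qquad z_i(u)=\sum_{\ell\ge0}(-1)^\ell\sum\Pi_{C_i}\Pi_{C_{i_1}}\cdots\Pi_{C_{i_\ell}}u.$$
*The inner sum is over sequences $i,i_1,\dots,i_\ell$ with distinct consecutive terms.*

*Proof.* A decomposition exists because $\mathcal V_M=\sum_i\mathcal V_{C_i}$. Every decomposition solves
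$$z_i+\sum_{l\ne i}\Pi_{C_i}z_l=\Pi_{C_i}u.$$
In the norm $\sum_i\|z_i\|$, the off-diagonal operator has norm at most $2s\delta<1$. The Neumann series gives all the claims. ∎

**Lemma 3.** *With probability at least $1-8e^{-t}$, the following hold for all $\ell\ge0$, all neighborhoods $T,T_1,\dots,T_\ell$ and all $j\in T$:*

*(a) $|w^\top\epsilon|\le(\ell+1)\nu\|w\|$, where $w=\Pi_{T_\ell}\cdots\Pi_{T_1}r_{j,T}$;*

*(b) $|r_{j,T}^\top\epsilon|\le\nu_1$ if $j\in\mathcal M_0$;*

*(c) $\|\Pi_T\epsilon\|\le\xi$.*

*Proof.* There are at most $p\Gamma$ pairs $(j,T)$, and hence at most $p\Gamma$ distinct neighborhoods. For a given $\ell$ there are at most $(p\Gamma)^{\ell+1}$ vectors $w$, each in the span of a neighborhood. Since $\psi((\ell+1)x)\le(\ell+1)\psi(x)$, part (a) fails with probability at most
$$2\sum_{\ell\ge0}e^{-(\ell+1)t}\le4e^{-t}.$$
Part (b) involves at most $s\Gamma$ vectors and fails with probability at most $2e^{-t}$.

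For (c), take a $1/2$-net of the unit sphere of $\mathcal V_T$ with at most $5^q\le e^{2q}$ points. Then $\|\Pi_T\epsilon\|$ is at most twice the maximum of $|u^\top\epsilon|$ over the net. A union bound gives failure probability at most $2e^{-t}$. ∎

The rest of the proof is deterministic on this event. Let the $C_i$ in Lemma 2 be neighborhoods, possibly chosen using $y$. Then
$$\sum_i\|z_i(\epsilon)\|\le3s\xi.\tag{8}$$
For $r=r_{j,T}$, we also have
$$|r^\top\Pi_M\epsilon|\le5s\delta\nu\quad\text{if }\|\Pi_{C_i}r\|\le\delta\text{ for all }i,\tag{9}$$
$$|r^\top\{z_i(\epsilon)-\epsilon\}|\le5s\delta\nu\quad\text{if }T=C_i.\tag{10}$$
To see this, expand either left side by Lemma 2. For each $\ell\ge1$, the expansion has at most $(2s)^\ell$ terms $\pm w^\top\epsilon$ of the form in Lemma 3(a), with $\ell$ projections and $\|w\|\le\delta^\ell$. Their total is at most
$$\nu\sum_{\ell\ge1}(\ell+1)(2s\delta)^\ell\le5s\delta\nu.$$

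**Step 2: every round captures a missing active variable.**

Consider a round that starts with $k$ pairs and with $J=\mathcal M_0\setminus M\ne\varnothing$.

**Step 2.1: a separated cover of $M\cup J$.** For the analysis only, append $(j,1)$ to the list for every $j\in J$. Whenever two listed sets $N(v,m)$ and $N(w,l)$ are linked, with $m\ge l$, replace their pairs by $(v,m+l)$. By (1), the listed sets continue to cover $M\cup J$.

The appended pairs have total weight at most $s$, whereas $m_i\ge2s$. By induction, each listed pair has one of the forms $(v_i,m_i+l)$ or $(v,l)$, where $l\le s$ counts the appended pairs merged into it. Two sets of the first form lie in different halos, so they are never merged.

The process ends with pairwise separated neighborhoods $T_1,\dots,T_{k'}$ covering $M\cup J$, such that
$$C_i\subset T_i\subset H_i\quad(i\le k),\qquad T_i\text{ has weight at most }s\quad(i>k).$$
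Put $C_i=\varnothing$ for $i>k$. Call $T_i$ *occupied* if it meets $J$. There are at most $s$ occupied sets, and each is a candidate. An unoccupied set has absorbed no appended pair, so it equals $C_i$, with $i\le k$.

**Step 2.2: idle candidates.** Call a candidate $T$ *idle* in either of two cases:

- it is of type I, attached to $i$, with $T_i$ unoccupied and $T$ separated from every $T_l$, $l\ne i$;
- it is of type II and is separated from every $T_l$.

We claim that a winner that is not idle causes an element of $J$ to enter $M$.

Suppose first that the winner has type I and is attached to $i$. The enlarged core contains $N(v_i,m_i+2s)\supset T_i$, which suffices if $T_i$ is occupied. Otherwise the winner, and hence $H_i$, is linked to some $T_l$ with $l\ne i$. Separation of the halos forces $l>k$. Thus $T_l$ is occupied and has weight at most $s$. By (1), $T_l\subset N(v_i,m_i+2s)$.

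Suppose next that the winner has type II, has center $v$, and is linked to $T_l$. If $l>k$, then (1), applied to $N(v,s)$, gives $T_l\subset N(v,2s)$.

If $l\le k$, then $T_l\ne C_l$, because the winner is separated from $C_l$. Hence $T_l$ is occupied. Moreover, $H_l$ is linked to the halo of the appended pair. Halos only grow and are separated at the end of the round, so pair $l$ must take part in a merger in (c). By (1), the resulting core contains $H_l\supset T_l$. Since $M$ never shrinks, the claim follows.

It remains to show that the two winners cannot both be idle.

**Step 2.3: bounds on the scores.** Define
$$f_i=(I-\Pi_{C_i})\sum_{j\in J\cap T_i}\beta_jx_j\in\mathcal V_{T_i},\qquad f=\sum_if_i,$$
$$F=\sum_i\|f_i\|,\qquad F_*=\max_i\|f_i\|,\qquad\vartheta=\sqrt n\max_{j\in J}\theta_j.$$
The definition of $K$ and the number of occupied sets give
$$F\le sF_*,\qquad F\le\sum_{j\in J}|\beta_j|\|x_j\|\le sK\vartheta.\tag{11}$$

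Since $X\beta-f\in\mathcal V_M$, we have $e=(I-\Pi_M)(f+\epsilon)$. Also $\Pi_{C_i}f_i=0$, so $\|\Pi_{C_i}f\|\le\delta F$. Lemma 2 then yields
$$\sum_i\|z_i(f)\|\le\frac{2s\delta F}{1-2s\delta}\le F.$$

Let $T$ be an occupied set $T_i$ or an idle candidate. Put $f_T=f_i$ in the first case and $f_T=0$ in the second. Let $C$ be the core to which $T$ is attached, with $C=\varnothing$ for type II, and put $P=\Pi_T-\Pi_C$.

The projection $P$ annihilates $\mathcal V_C$, and $T$ is separated from all other cores. Hence, for every $u$,
$$\|P\Pi_Mu\|\le\delta\sum_i\|z_i(u)\|.$$
Separation from the other sets $T_l$ gives $\|Pf-f_T\|\le\delta F$. Together with (8), these bounds show that
$$\|P(I-\Pi_M)f-f_T\|\le2\delta F,\qquad\|P(I-\Pi_M)\epsilon\|\le2\xi.$$
As $\Pi_Te=Pe$, the first score satisfies
$$\big|\,\|\Pi_Te\|-\|f_T\|\,\big|\le2\delta F+2\xi.\tag{12}$$

For $j\in T\setminus M$, the vector $r=r_{j,T}$ satisfies $Pr=r$ and the hypothesis of (9). Therefore
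$$|r^\top e-r^\top f_T-r^\top\epsilon|\le2\delta F+5s\delta\nu.\tag{13}$$
If $T=T_i$ and $j\in J\cap T_i$, then $|r^\top f_T|=|\beta_j|\omega_{j,T}\ge\sqrt n\,\theta_j$.

**Step 2.4: the contradiction.** Suppose both winners are idle. Compare the first winner with the occupied set attaining $F_*$. By (11) and (12),
$$F_*\le4s\delta F_*+4\xi,\qquad\text{so}\qquad F\le4.2\,s\xi.\tag{14}$$
Compare the second winner with the occupied set containing the variable that attains $\vartheta$. By (13) and Lemma 3(a,b),
$$\vartheta\le\nu+\nu_1+10\zeta\nu+4\delta F.$$

If $\zeta=s\delta K$, then (11) gives $4\delta F\le4\zeta\vartheta$. Hence
$$\vartheta\le\frac{1+10\zeta}{1-4\zeta}(\nu+\nu_1)\le(1+15\zeta)(\nu+\nu_1).$$
If $\zeta=s\delta\xi/\nu$, then (14) gives $4\delta F\le17\zeta\nu$, and so $\vartheta\le(1+27\zeta)(\nu+\nu_1)$.

Both conclusions contradict (B3). Thus $M\supset\mathcal M_0$ after $s$ rounds. The bound $|M|\le2sq$ follows from Lemma 1.

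**Step 3: the final threshold.**

The cores are disjoint and cover $\mathcal M_0$. Uniqueness in Lemma 2 gives $z_i(X\beta)=\sum_{j\in C_i}\beta_jx_j$. For $j\in C_i$, it follows that
$$r_{j,C_i}^\top z_i(y)=\beta_j\omega_{j,C_i}+r_{j,C_i}^\top z_i(\epsilon).$$
By (10) and Lemma 3, the absolute value is at most $(1+5\zeta)\nu$ for $j\notin\mathcal M_0$. It is at least $\sqrt n\,\theta_{\min}-\nu_1-5\zeta\nu$ for $j\in\mathcal M_0$. By (B3), the second bound exceeds the first. ∎

### Proof of Corollary 1

Let $A$ and $B$ lie in different blocks of He et al., and let $u$ and $v$ be coefficient vectors supported on them. Then
$$|(Xu)^\top Xv|\le n\delta_n\|u\|_1\|v\|_1\le\frac{q_n\delta_n}{\tau_{\min}}\|Xu\|\|Xv\|.$$
Thus $A$ and $B$ are separated. By induction, every neighborhood stays in the block of its center, so we may take $q=q_n$ and $\Gamma=Lq_n$. Condition (A4) gives $K\le\tau_{\min}^{-1/2}$ and $\theta_j\ge\tau_{\min}^{1/2}|\beta_j|$. Hence $\zeta=O(n^{a+d-b})\to0$.

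By (A4) and (A6), a unit vector in the span of a block has entries of size $O(\sqrt{q_n/n})$. By (A7), $\sigma^2\le1$ and
$$E|\epsilon_i|^m\le\frac{m!}{2}\sigma^2(K_\epsilon/\sigma^2)^{m-2}\qquad(m\ge2).$$
Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) therefore gives (B1) with $\gamma=O(\sqrt{q_n/n})$. Since $d<2b$, we have $\psi(x)=(1+o(1))\sigma\sqrt{2x}$ for $x=O(n^{1-2b})$.

For $t=n^{1-2b}$, this gives $\nu+\nu_1=O(n^{1/2-b})$. For $c>0$ and $t=\sqrt{\log p}$, it gives $\nu+\nu_1=(1+o(1))\sigma\sqrt{2\log p}$, because $\log(s\Gamma)=O(\log n)$. Both claims follow from Theorem 1. ∎

### Proof of Theorem 2

We use a standard estimate. A related bound appears in Bühlmann et al. (2013).

**Lemma 4.** *Fix a set $W$ with $|W|\le k$, and suppose $\Delta=3(\sqrt k+\sqrt{2x})/\sqrt n<1$. With probability at least $1-2e^{-x}$,*
$$\big|\|Xv\|^2/n-v^\top\Sigma v\big|\le\Delta\,v^\top\Sigma v\tag{15}$$
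*for all $v$ supported on $W$, and $|\hat\varrho(A,B)-\varrho(A,B)|\le2\Delta$ for all $A,B\subset W$.*

*Proof.* With the stated probability, a standard Gaussian matrix with $n$ rows and at most $k$ columns has all singular values within $\sqrt k+\sqrt{2x}$ of $\sqrt n$ (Davidson and Szarek, 2001). Whitening on the range of $\Sigma_{WW}$ gives (15).

Take two linear combinations with population variance one. Their sample inner product, divided by $n$, is within $\Delta$ of their population correlation. The product of their sample norms, divided by $n$, is within $\Delta$ of 1. Since a sample correlation has absolute value at most 1, normalizing changes the inner product by at most a further $\Delta$. Now take suprema. ∎

**Step 1: links are local.** Apply Lemma 4 to every $B_j\cup B_l$, with $k=2Q$ and $x=3\log p$. The total failure probability is at most $2/p$, and
$$\Delta\le8.5\sqrt{(Q+\log p)/n}\to0.$$
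On this event, two linked sets, each contained in one of the balls, have $\varrho>\delta-2\Delta\ge n^{-1/2}$. They are therefore at distance at most 1 in $G$.

**Step 2: neighborhoods are small.** Put $\alpha=\log_23$ and $R(m)=(m^\alpha-1)/2$, so that $2R(L)\le27s^{3.17}$. We show by induction that $N(v,m)$ lies within distance $R(m)$ of $v$. This is clear for $m=1$.

By Step 1, a set $N(w,l)$ added in Definition 2 lies within distance
$$R(m-l)+1+2R(l)=\frac{(m-l)^\alpha+2l^\alpha-1}{2}$$
of $v$. Since $m-l\ge l$, convexity gives $m^\alpha-(m-l)^\alpha\ge(2^\alpha-1)l^\alpha=2l^\alpha$. The distance is thus at most $R(m)$.

Consequently, every neighborhood containing $j$ lies in $B_j$, and so does its center. We may take $q=Q$ and $\Gamma=LQ$. By (15), $\theta_j\ge\sqrt{1-\Delta}\,\theta_j^0$.

**Step 3: the noise.** The procedure depends only on inner products among $y,x_1,\dots,x_p$. Its output is unchanged if we multiply $X$ and $\epsilon$ by an independent Haar orthogonal matrix. The rotated design has the same law and is independent of the rotated noise. We may therefore assume that $\epsilon$, given its norm, is uniform on a sphere.

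A uniform unit vector $U\in\mathbb R^n$ satisfies $P(|U_1|>u)\le2e^{-nu^2/2}$. Conditionally on $X$ and $\|\epsilon\|$, condition (B1) thus holds with $\gamma=0$ and with $\|\epsilon\|/\sqrt n$ in place of $\sigma$.

**Step 4: conclusion.** Take $t=\sqrt{\log p}$. By (2) and (4),
$$\zeta=O\{s(Q+\log p)/\sqrt{n\log p}\}\to0.$$
Also,
$$\nu=(1+o_P(1))\sigma\sqrt{2\log(p\Gamma)},\qquad\nu_1=\sigma\sqrt{2\log(s\Gamma)}+o_P(\nu).$$
Hence (5) implies (B3) with probability tending to one.

On the event of Theorem 1, $M\supset\mathcal M_0$, so $n\hat\sigma^2=\|\epsilon\|^2-\|\Pi_M\epsilon\|^2$. By (8) and (4),
$$\|\Pi_M\epsilon\|^2=\sum_iz_i(\epsilon)^\top\epsilon\le3s\xi^2=o_P(n\sigma^2).$$
Thus $\hat\sigma/\sigma\to1$ in probability, and $\lambda$ satisfies (3) with probability tending to one. ∎

### Proof of Proposition 1

We use the usual change-of-measure argument. Put $\theta=(1-\eta)\sigma\sqrt{2\log p/n}$. For $\Sigma=I$, take the vectors with a single entry equal to $\theta$. In the paired design, put coefficients $\pm\theta/\sqrt{1-\rho_n^2}$, with opposite signs, on one block.

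This gives $N\ge p/2$ vectors $\beta^{(k)}$ with distinct supports $S_k$ and the required signals. The variance of the regression function is $\theta^2$ or $2\theta^2/(1+\rho_n)$, respectively.

Let $\Lambda_k$ be the likelihood ratio of $\beta^{(k)}$ against zero. Under $P_k$ and given $X$, $\log\Lambda_k$ is $N(\mu_k^2/2,\mu_k^2)$, where
$$\mu_k^2=\|X\beta^{(k)}\|^2/\sigma^2=\{2(1-\eta)^2+o_P(1)\}\log p.$$
Hence $P_k(\Lambda_k>p^{1-\eta})\to0$, uniformly in $k$. For any selector $\hat S$,
$$\frac1N\sum_kP_k(\hat S=S_k)\le o(1)+\frac{p^{1-\eta}}N\sum_kP_0(\hat S=S_k)\le o(1)+2p^{-\eta}.\qquad∎$$

### Proof of Theorem 3

Write $S=\mathcal M_0$ and $\mathrm{RSS}(M)=\|(I-\Pi_M)y\|^2$.

**Step 1: small sets split into nearly orthogonal members of $\mathcal G$.** A graph of degree at most $D$ has at most $p(eD)^k$ connected sets of size $k$ (Borgs et al., 2013). Thus at most $kp^2(eD)^k$ sets of size $k$ are unions of two disjoint connected sets.

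Apply Lemma 4 to these sets for $k\le m$, with $x=6\log p+k\log(eD)$. Their accuracy is at most $\Delta_k$. Apply it also to all sets of size $\min(9s,p)$, with $x=10s\log p$. By (6), their accuracy is at most $0.05$. The total failure probability is $O(1/p)$.

On this event, two connected sets joined in the construction of $\mathcal G$ have $\varrho>0$, so they are adjacent. By induction, every member of $\mathcal G$ is connected. Therefore
$$|\mathcal G|\le p\min\{m(eD)^m,2^{q_*}\}.\tag{16}$$

Given $U$ with $|U|\le9s$, merge its singletons by the rule defining $\mathcal G$ until no merger is possible. This gives a partition into sets $T_i\in\mathcal G$. Nonadjacent parts have $\varrho=0$. Adjacent parts have a connected union of size $k\le m$, and hence have $\varrho\le4\Delta_k$.

The matrix with entries $\varrho(T_i,T_l)1\{i\ne l\}$ is block diagonal over the components of the graph induced on $U$. One component has at most $m\min(m,D)$ ordered pairs of adjacent parts. The sum of $|T_i|+|T_l|$ over these pairs is at most $2m^2$. By (6), each diagonal block therefore has Frobenius norm at most $0.05$.

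Let $h$ be supported on $U$, with restriction $h_i$ to $T_i$. It follows that $h^\top\Sigma h\ge0.95\sum_ih_i^\top\Sigma h_i$. By (15),
$$\sum_i\|Xh_i\|^2\le\frac{1.05}{0.95^2}\|Xh\|^2\le\frac54\|Xh\|^2.\tag{17}$$

**Step 2: the noise.** Put $\mu=8\sigma^2\log p=\lambda_0/3$. At most $p^k$ sets $M$ have $|M\triangle S|=k$. Use $P(\chi_k^2>2k+3x)\le e^{-x}$ (Laurent and Massart, 2000) with $x=2k\log p$. With probability $1-O(1/p)$,
$$\|(\Pi_{M\cup S}-\Pi_{M\cap S})\epsilon\|^2\le\mu|M\triangle S|\quad\text{for all }M.\tag{18}$$

Define
$$A_M=\|(\Pi_{M\cup S}-\Pi_M)y\|^2,\qquad B_M=\|(\Pi_{M\cup S}-\Pi_S)y\|^2.$$
Then $\mathrm{RSS}(M)-\mathrm{RSS}(S)=A_M-B_M$. Applying (18) to $M\cup S$ gives $B_M\le\mu|M\setminus S|$. For $\lambda\ge\lambda_0$, it follows that
$$F_\lambda(M)-\mathrm{RSS}(S)\ge\tfrac23\lambda|M|.\tag{19}$$

**Step 3: sets at which the search stops.** Suppose the search stops at $M$ for some $\lambda\ge\lambda_0$, and that $|M|\le8s$. Partition $M\cup S$ as in Step 1. Let $g$ and $g+h$ be least squares coefficient vectors on $M$ and $S$, respectively.

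The vector $g+h_i$ is supported on $M_i=(M\setminus T_i)\cup(S\cap T_i)$, which is an allowed replacement for $M$. Also $\|Xh\|^2\le2A_M+2B_M$. Expand $\|y-X(g+h_i)\|^2$, sum over the at most $9s$ parts, and use (17). This gives
$$-\frac\lambda4\le\sum_i\{F_\lambda(M_i)-F_\lambda(M)\}\le B_M-A_M+\frac{A_M+B_M}{2}+\lambda(|S|-|M|).$$
Since $3B_M\le\lambda|M\setminus S|$, we obtain
$$A_M+\lambda|M\setminus S|\le2\lambda|S\setminus M|+\lambda/2.\tag{20}$$

**Step 4: the search stays sparse.** We claim that each value of $\lambda$ starts with $F_\lambda(M)-\mathrm{RSS}(S)\le5\lambda s$. This holds initially because $\lambda\ge\|y\|^2$.

Whenever it holds, (19) shows that all iterates for that $\lambda$ have $|M|\le7.5s$, and that at most $180s^2$ replacements occur. At the stopping set, (20) gives $F_\lambda(M)-\mathrm{RSS}(S)\le2.5\lambda s$. This proves the claim for $\lambda/2$. Each search for a replacement examines at most $2^m|\mathcal G|$ sets, so (16) gives the running time.

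**Step 5: exact recovery.** Let $M$ be the final set, and suppose $S\setminus M\ne\varnothing$. By (18) and (20), with $\lambda=\lambda_0$,
$$\|(I-\Pi_M)X\beta\|^2\le2A_M+2\mu|M\triangle S|\le6\lambda_0|S\setminus M|=144\,\sigma^2|S\setminus M|\log p.$$
By (7) and (15), the left side is at least $152\,\sigma^2|S\setminus M|\log p$, a contradiction. Hence $S\subset M$. Then (20) gives $|M\setminus S|\le1/2$, so $M=S$. ∎
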